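\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mix}{\mathrm{mix}}
\newcommand{\ce}{\mathrm{ce}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{P}}

\title{SLaM Revisited: A Short Convergence Proof\\ for Student-Label Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Student-Label Mixing (SLaM) trains a student model on the labels of an imperfect teacher by passing the student's predictions through a model of the teacher's noise. Kontonis et al.\ proved that, for a linear student and a halfspace of margin $\gamma$, SLaM reaches error $\epsilon$ within $O(1/(\beta^2\gamma^2\epsilon^2))$ iterations, where $\beta$ measures how far the teacher is from a fair coin. Their proof tracks two random quantities separately and relies on martingale concentration. We prove the same theorem, for the same iteration, from a single inequality: while the error exceeds $\epsilon$, the squared distance from the student to a fixed multiple of the target drops by at least one per step in expectation. The only probabilistic tool is the tower rule. The argument also bounds the expected time to success, and it needs only a second moment bound on the examples.
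\end{abstract}

\section{Introduction}

When labels are scarce, a small student model is often trained on examples labeled by a large teacher, and so it risks learning the teacher's mistakes. Kontonis, Iliopoulos, Trinh, Baykal, Menghani and Vee~\cite{slam} introduced \emph{Student-Label Mixing} (SLaM) to address this. The method corrupts the student's prediction in the way the teacher is believed to corrupt the truth, and fits the corrupted prediction to the teacher's label. Their main theorem \cite[Theorem~5.1]{slam} says that a linear student trained in this way learns any halfspace with a margin, even though the objective is not convex.

Their proof follows Novikoff's analysis of the perceptron~\cite{novikoff}. After computing the gradient, it shows that the student's correlation with the target $w^\ast$ grows linearly, using a martingale decomposition and the Azuma--Hoeffding inequality. A second argument, ending in Markov's inequality, bounds the student's norm. On the intersection of the two good events, the bounds contradict Cauchy--Schwarz unless some iterate is accurate.

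In this work we show that neither quantity has to be controlled on its own. We follow only the squared distance from the student to the point $Rw^\ast$. Each step increases it by at most a constant in expectation, whatever the value of $R$, while misclassified examples decrease it in proportion to $R$. For $R$ of order $1/(\beta\gamma\epsilon)$ the decrease wins until the error falls to $\epsilon$. The squared distance starts at $R^2$ and is nonnegative, so this takes at most $R^2$ steps on average.

Our contributions are the following.
\begin{enumerate}
\item We give a self-contained proof of the SLaM convergence theorem (Theorem~\ref{thm:main}). It uses no concentration inequality, union bound or argument by contradiction.
\item The same proof allows unbounded examples, bounds the expected time to reach error $\epsilon$, and shows that a uniformly random iterate is accurate (Remark~\ref{rem:random}).
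\end{enumerate}

\section{Related Work}

\textbf{Forward Loss Adjustment.}
SLaM is a forward correction method in the sense of~\cite{patrini}. The only earlier proof of its convergence that we know is the one in \cite[Appendix~E]{slam}. The formulas \eqref{eq:update} and \eqref{eq:mean} for the update appear there, as do versions of the two elementary sigmoid bounds behind \eqref{eq:key}. We derive all of them again. Our simplification is to use both bounds in one pointwise inequality, which removes the two probabilistic claims that make up most of that proof.

\smallskip\noindent
\textbf{Learning Margin Halfspaces with Noise.}
For Random Classification Noise, \cite{ddkwz} independently obtained sample complexity $\widetilde O(1/(\gamma^2\epsilon^2))$ using projected subgradient descent and uniform convergence. The same rate was later achieved under Massart noise in~\cite{ckst,dz}. These two short analyses are the closest to ours among those that handle noise. They also show that the mean update of an inaccurate hypothesis points toward the target, in both cases by splitting the examples into two regions. However, they study reweighted Leaky-ReLU updates with a tuned step size, and their learners know only an upper bound $\eta$ on the noise and reach error $\eta+\epsilon$ on the noisy labels. None of these three results covers the SLaM iteration.

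\smallskip\noindent
\textbf{Distance Potentials and Drift.}
The techniques we use are classical. Measuring progress by the distance to a separator goes back at least to the relaxation method~\cite{ms}, and bounding a hitting time through negative drift goes back to Foster~\cite{foster}. For noiseless logistic regression, \cite{wbty} lengthen the comparator to absorb the squared gradient. In the same setting, \cite{kale} bound an expected hitting time by the drift of the squared distance to a scaled separator, which is also the form of our last step. Both works use the convexity of the loss and the fact that its gradient is small on well-classified examples. The SLaM loss is not convex, and under a noisy teacher its updates stay large on such examples, so we compute the drift directly.

\section{SLaM for Linear Students}

In this section we recall the binary setting of \cite{slam}. There, labels and predictions are pairs $(p,1-p)$; we record only the first coordinate. All norms are Euclidean.

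\paragraph{The Ground Truth and the Student.}
Examples are drawn from a distribution $X$ on $\R^d$. The true label is $g(x)=\1\{w^\ast\cdot x>0\}$ for an unknown unit vector $w^\ast$. The student with weights $w$ predicts $f(x;w)=1/(1+e^{-w\cdot x})$, and its error is
\[
\err(w)=\pr_{x\sim X}\big[(w\cdot x)(w^\ast\cdot x)\le 0\big].
\]
Ties count as mistakes, so our bounds hold under every tie-breaking rule.

\paragraph{The Noisy Teacher.}
Given $x$, the teacher reports $y=g(x)$ with probability $\alpha(x)$, and $y=1-g(x)$ otherwise. As in the theorem of \cite{slam}, the learner is given $\alpha(x)$. The mixing operation is
\[
\mix(p;\alpha)=\alpha p+(1-\alpha)(1-p).
\]
It is affine in $p$ with slope $2\alpha-1$, and $\E[y\mid x]=\mix(g(x);\alpha(x))$.

\paragraph{Training the Student.}
Let $\ce(y,q)=-y\log q-(1-y)\log(1-q)$ be the cross-entropy.

\begin{definition}[SLaM Iteration, {\cite[Algorithm~3]{slam}}]\label{def:slam}
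Start at $w^{(0)}=0$. At $w=w^{(t)}$, draw a fresh teacher-labeled example $(x,y)$ and write $\alpha=\alpha(x)$, $p=f(x;w)$ and $q=\mix(p;\alpha)$. Set $w^{(t+1)}=w+u$, where
\[
u=-\lambda\,\partial_w\ce(y,q),
\qquad
\lambda=\frac{q(1-q)}{|2\alpha-1|\,p(1-p)}.
\]
\end{definition}

\section{Distilling Linear Models with a Single Potential}

In this section we state the convergence theorem and give its complete proof.

\begin{theorem}[SLaM Convergence]\label{thm:main}
Let $\beta,\gamma,\epsilon>0$. Suppose that $\E_{x\sim X}\|x\|^2\le1$, and that $|w^\ast\cdot x|\ge\gamma$ and $|2\alpha(x)-1|\ge\beta$ almost surely. Then for every $T\ge1$ the iterates of Definition~\ref{def:slam} satisfy
\[
\pr\big[\err(w^{(t)})>\epsilon\text{ for all }t\le T\big]\le\frac{16}{\beta^2\gamma^2\epsilon^2\,T}.
\]
In particular, if $T\ge1600/(\beta^2\gamma^2\epsilon^2)$, then with probability at least $99\%$ some iterate $w^{(t)}$ with $t\le T$ has error at most $\epsilon$.
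\end{theorem}

\begin{remark}[The Assumptions]
The statement in \cite{slam} prints the noise condition as $|1/2-\alpha(x)|\le\beta$. The direction is a misprint, since it would allow a teacher that tosses a fair coin. The proof there uses $|2\alpha(x)-1|\ge\beta$, which is our assumption and is implied by $|1/2-\alpha(x)|\ge\beta$. That proof also uses the normalization $\|x\|\le1$, which we relax to $\E\|x\|^2\le1$.
\end{remark}

For $R>0$ define the potential $\Phi(w)=\|w-Rw^\ast\|^2$. The parameter $R$ belongs to the analysis only. We first bound the effect of one step.

\begin{lemma}[SLaM Drift]\label{lem:drift}
Under the assumptions of Theorem~\ref{thm:main}, for every $R>0$ and every fixed $w\in\R^d$,
\[
\E[\Phi(w+u)]\le\Phi(w)+3-\beta\gamma R\,\err(w).
\]
\end{lemma}

\begin{proof}
By the chain rule, $\partial_w\ce(y,q)=\frac{q-y}{q(1-q)}\,(2\alpha-1)\,p(1-p)\,x$. Multiplying by $-\lambda$ gives
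\begin{equation}\label{eq:update}
u=\sgn(2\alpha-1)\,(y-q)\,x,
\qquad\text{so that}\qquad \|u\|\le\|x\|.
\end{equation}
Let $z=\sgn(w^\ast\cdot x)\,x$ and $m=w\cdot z$. Then $w^\ast\cdot z\ge\gamma$ and $\err(w)=\pr[m\le0]$. Since mixing is affine, $\E[y-q\mid x]=(2\alpha-1)(g(x)-p)$. Using the symmetry $1-f(x;w)=f(-x;w)$, we get
\begin{equation}\label{eq:mean}
\E[u\mid x]=|2\alpha-1|\,(g(x)-p)\,x=\frac{|2\alpha-1|}{1+e^{m}}\,z.
\end{equation}
Therefore
\begin{equation}\label{eq:key}
\E[u\mid x]\cdot(Rw^\ast-w)
=|2\alpha-1|\left(\frac{R\,w^\ast\cdot z}{1+e^m}-\frac{m}{1+e^m}\right)
\ge\frac{\beta\gamma R}{2}\,\1\{m\le0\}-1,
\end{equation}
because $\frac{1}{1+e^m}\ge\frac12\1\{m\le0\}$, $\frac{m}{1+e^m}\le1$ and $\beta\le|2\alpha-1|\le1$. Now take expectations in
\[
\Phi(w+u)=\Phi(w)+\|u\|^2-2\,u\cdot(Rw^\ast-w),
\]
and apply \eqref{eq:update} and \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
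Take $R=4/(\beta\gamma\epsilon)$. By Lemma~\ref{lem:drift}, $\E[\Phi(w+u)]\le\Phi(w)-1$ whenever $\err(w)>\epsilon$. Let $A_t$ be the event that $w^{(0)},\dots,w^{(t)}$ all have error greater than $\epsilon$. We have $A_{t+1}\subseteq A_t$, and the next example is independent of these iterates. Conditioning on them gives
\[
\E\big[\Phi(w^{(t+1)})\1_{A_{t+1}}\big]
\le\E\big[\Phi(w^{(t+1)})\1_{A_t}\big]
\le\E\big[\Phi(w^{(t)})\1_{A_t}\big]-\pr[A_t].
\]
Summing over $t<T$ and using $\Phi\ge0$, we conclude that
\begin{equation}\label{eq:sum}
T\,\pr[A_T]\le\sum_{t=0}^{T-1}\pr[A_t]\le\Phi(0)=\frac{16}{\beta^2\gamma^2\epsilon^2},
\end{equation}
which is the claimed bound.
\end{proof}

\begin{remark}[Hitting Time and Random Iterates]\label{rem:random}
Let $\tau$ be the first $t$ with $\err(w^{(t)})\le\epsilon$. Since $A_t=\{\tau>t\}$, letting $T\to\infty$ in the second inequality of \eqref{eq:sum} gives $\E[\tau]\le16/(\beta^2\gamma^2\epsilon^2)$. If we instead sum Lemma~\ref{lem:drift} along the whole run with $R=\sqrt T$, we get $0\le T+3T-\beta\gamma\sqrt T\sum_{t<T}\E[\err(w^{(t)})]$, that is,
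\[
\frac1T\sum_{t=0}^{T-1}\E[\err(w^{(t)})]\le\frac{4}{\beta\gamma\sqrt T}.
\]
So the learner need not search for the good iterate. Returning a uniformly random one achieves the same rate without validation data.
\end{remark}

\begin{remark}[Small Failure Probability]
In \cite{slam} the failure probability is reduced to $\delta$ by running the algorithm $O(\log(1/\delta))$ times, and that step applies unchanged here. Appendix~\ref{app:whp}, which is not needed for Theorem~\ref{thm:main}, shows that for $\|x\|\le1$ one longer run is enough.
\end{remark}

\section{Conclusion and Limitations}

The convergence of SLaM on margin halfspaces follows from one pointwise inequality, \eqref{eq:key}, and one telescoping sum. We do not improve the dependence on $\beta$, $\gamma$ or $\epsilon$. Like the original theorem, ours concerns two classes, a linear student, exact knowledge of $\alpha(x)$ and the step size of Definition~\ref{def:slam}. It would be interesting to know whether an equally short argument handles the multi-class mixing operation of~\cite{slam}.

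\appendix

\section{High Probability in a Single Run}\label{app:whp}

Here we go beyond the theorem of \cite{slam} by exponentiating the same potential. The use of decreasing weights in the exponent follows~\cite{liu}. We need Hoeffding's lemma~\cite{hoeffding}: if $|Z|\le c$, then $\E[e^{\theta Z}]\le\exp(\theta\E[Z]+\theta^2c^2/2)$ for all real $\theta$.

\begin{proposition}[Single-Run Guarantee]
In the setting of Theorem~\ref{thm:main}, suppose that $\|x\|\le1$ almost surely, and let $\delta\in(0,1)$. If $T\ge(48+32\log(1/\delta))/(\beta^2\gamma^2\epsilon^2)$, then with probability at least $1-\delta$ some iterate $w^{(t)}$ with $t\le T$ has error at most $\epsilon$.
\end{proposition}

\begin{proof}
Put $\kappa=\beta\gamma\epsilon$ and $R=\kappa T/4$, and let $A_t$ be as before. Fix $w$ with $\err(w)>\epsilon$ and let $Z=-2u\cdot(Rw^\ast-w)$. By \eqref{eq:update}, $\Phi(w+u)\le\Phi(w)+1+Z$ and $|Z|\le2\sqrt{\Phi(w)}$. By \eqref{eq:key}, $\E[Z]\le2-\kappa R$. Hence, for $\theta>0$,
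\[
\E\big[e^{\theta\Phi(w+u)}\big]\le\exp\big((\theta+2\theta^2)\Phi(w)+\theta(3-\kappa R)\big).
\]
The weights $\theta_t=1/(2(T+t))$ satisfy $\theta_{t+1}+2\theta_{t+1}^2\le\theta_t$. Conditioning as in the proof of Theorem~\ref{thm:main}, we see that $b_t=\E[e^{\theta_t\Phi(w^{(t)})}\1_{A_t}]$ satisfies $b_{t+1}\le e^{\theta_{t+1}(3-\kappa R)}\,b_t$. Since $b_0\le e^{R^2/(2T)}$ and $1/4\le\sum_{t=1}^T\theta_t\le1/2$,
\[
\pr[A_T]\le b_T\le\exp\Big(\frac{R^2}{2T}+\frac32-\frac{\kappa R}{4}\Big)
=\exp\Big(\frac32-\frac{\kappa^2T}{32}\Big)\le\delta.\qedhere
\]
\end{proof}

\end{document}
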